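# The Price of Anarchy of Censoring-Unbiased Survival Games

Claude

*Autonomous unpublished manuscript*

## Abstract

A survival game trains a failure model and a censoring model together, each supplying the weights in the other's loss. Existing guarantees assume that both model classes contain the truth. We determine how well any such game can optimize the Brier score when the failure class does not. We work with $K\ge3$ time bins and survival probabilities above $\epsilon\le1/2$. A player's loss may be any continuously differentiable function of the two predicted curves and the observed outcome that is unbiased for its uncensored score when the opponent is correct.

For every such game, we construct a problem with finite model classes and a well-specified censoring class whose only population equilibrium has excess Brier score $\Omega(K^2/\epsilon^2)$ times the best in the failure class. We then give a zero-sum game whose equilibria are within a factor $1+4K^2/\epsilon^2$ of the best whenever the censoring class is well specified. The lower bound is therefore sharp in both parameters. When both classes are well specified, the truth is this game's only equilibrium. For Bernoulli log likelihood we prove a lower bound of $\Omega(K^2/\epsilon)$, without a matching upper bound.

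## 1 Introduction

Survival models predict when an event will occur from data in which many event times are censored. They are commonly judged by the Brier score (BS) or the Bernoulli log likelihood (BLL). Estimating either criterion takes inverse probability of censoring weighting (IPCW), and so takes a second survival model, for the censoring time.

Han et al. (2021) made the two models the players of a game. Each minimizes its own score under weights supplied by the other. They showed that the true pair of distributions is a stationary point, and that it is the only one in a multi-player BS game without features. Similar couplings appear in ensemble learning (Westling et al., 2021) and boosting (Alberge et al., 2025).

These guarantees concern model classes that contain the truth. In that case all strictly proper objectives have the same population optimum. The choice of objective matters at the population level only when the failure class is misspecified, and one would then hope that a BS game returns a model with nearly the best BS in the class. The difficulty is feedback. An unavoidable error in the failure model biases the censoring model, which in turn biases the failure model.

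There is much freedom in designing a game, since IPCW is only one of infinitely many unbiased estimates of a score. We ask whether any choice of estimates controls the feedback.

For differentiable games in discrete time, we answer this up to an absolute constant. With $K\ge 3$ bins, positivity level $\epsilon\le 1/2$ and a well-specified censoring class, every BS game multiplies the approximation error by order $K^2/\epsilon^2$ on some problem. That problem has a single equilibrium, so the choice of solver or initialization cannot help.

A zero-sum game attains this order. Its objective is the difference of two doubly robust scores, and it identifies the truth in arbitrary well-specified conditional classes. Finally, when $K/\epsilon$ is large, we show that no single differentiable objective is both unbiased for the two Brier scores and proper for the pair.

## 2 Notation and background on IPCW

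**Notation.** The failure time $T$ and censoring time $C$ take values in $\{1,\dots,K\}$. Put $m=K-1$. The data are features $X$ and an outcome $O=(\min(T,C),\mathbb 1[T\le C])$, which has $2m+1$ possible values. We describe distributions by their survival curves, $S_t=P(T>t)$ and $R_t=P(C>t)$, with $S_0=R_0=1$. Stars mark the true curves, and $\mathbb E_\star$ is the expectation over $O$ under one pair $(S^\star,R^\star)$.

**Assumptions.** We assume $T\perp C\mid X$. For positivity, all true and predicted curves lie in
$$\mathcal S=\{S\in\mathbb R^m:1>S_1>\dots>S_m>\epsilon\}.$$

**Models.** A model is a measurable map from features to $\mathcal S$. A *problem* consists of a law for $X$, true conditional curves $S^\star$ and $R^\star$, a class $\mathcal F$ of failure models, and a class $\mathcal G$ of censoring models.

**IPCW estimators.** The indicators $Y_t=\mathbb 1[T>t,C>t]$ and $V_t=\mathbb 1[T>t,C\ge t]$ are functions of $O$. For predicted curves $(S,R)$, define
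$$D_t=\frac{Y_t}{R_t}-\frac{V_t}{R_{t-1}},\qquad D'_t=\frac{V_t}{S_t}-\frac{Y_{t-1}}{S_{t-1}}.$$
Let $\rho_t=R^\star_t/R_t$ and $\sigma_t=S^\star_t/S_t$. Independence gives
$$\begin{aligned}
\mathbb E_\star[Y_t/R_t]&=S^\star_t\rho_t,&\qquad \mathbb E_\star D_t&=S^\star_t(\rho_t-\rho_{t-1}),\\
\mathbb E_\star[Y_t/S_t]&=R^\star_t\sigma_t,&\qquad \mathbb E_\star D'_t&=R^\star_{t-1}(\sigma_t-\sigma_{t-1}).
\end{aligned}\tag{1}$$
When $R=R^\star$, the ratio $Y_t/R_t$ is unbiased for $S_t^\star$, and multiples of $D_1,\dots,D_m$ can be added without creating bias.

## 3 Time-dependent scores under misspecification

Summed over horizons, both scores have the form
$$L(S,y)=-\sum_{r=1}^m\big[\phi(S_r)+\phi'(S_r)(y_r-S_r)\big],\qquad y_r=\mathbb 1[T>r].$$
BS corresponds to $\phi(p)=p^2-p$, and negative BLL to $\phi(p)=p\log p+(1-p)\log(1-p)$. Because $L$ is affine in $y$, the uncensored risk is $L(S,S^\star)$. The curvature of the score enters our bounds through
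$$\omega(p)=\tfrac12p^2\phi''(p)=\begin{cases}p^2&\text{for BS},\\ p/(2-2p)&\text{for BLL}.\end{cases}$$

**Excess risk.** For a failure model $S$, let
$$\mathcal E_F(S)=\mathbb E_X\big[L(S(X),S^\star(X))-L(S^\star(X),S^\star(X))\big],\qquad \mathrm{opt}_F=\inf_{S\in\mathcal F}\mathcal E_F(S).$$
Define $\mathcal E_G$ and $\mathrm{opt}_G$ in the same way for censoring models. For BS, $\mathcal E_F(S)=\mathbb E\|S(X)-S^\star(X)\|_2^2$.

We study the ratio $\mathcal E_F(S)/\mathrm{opt}_F$ at an equilibrium. Its worst case is a price of anarchy in the sense of Koutsoupias and Papadimitriou (1999). The ratio is the same whether scores are summed or averaged over horizons.

## 4 Censoring-Unbiased Survival Games

### 4.1 The class of games

A *game* is a pair of real-valued losses $\psi_F(S,R,O)$ and $\psi_G(S,R,O)$ that are continuously differentiable in $(S,R)\in\mathcal S^2$. They may depend on $K$ and $\epsilon$. On a given problem, the failure player chooses $S\in\mathcal F$ and the censor player chooses $R\in\mathcal G$. They minimize, respectively,
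$$\ell_F=\mathbb E\,\psi_F(S(X),R(X),O),\qquad \ell_G=\mathbb E\,\psi_G(S(X),R(X),O).$$

The game is *censoring-unbiased* if, for all $S^\star,R^\star\in\mathcal S$,
$$\begin{aligned}
&\mathbb E_\star\psi_F(S,R^\star,O)-L(S,S^\star)\quad\text{does not depend on }S,\\
&\mathbb E_\star\psi_G(S^\star,R,O)-L(R,R^\star)\quad\text{does not depend on }R.
\end{aligned}\tag{2}$$
In words, a player with a correct opponent faces its uncensored score. Up to additive constants, this is the property from which Han et al. (2021, Section 4.2) build their games. Their summed BS and BLL games satisfy it. So does every augmentation of those games whose coefficients are smooth functions of the two curves.

### 4.2 Every game amplifies misspecification

A problem with finite classes is *dominance solvable* if repeatedly deleting strictly dominated models leaves a single pair. That pair is then the only Nash equilibrium, pure or mixed, and the only correlated equilibrium. Alternating best responses reach it from every start.

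**Proposition 1.** *There is an absolute constant $c_0>0$ with the following property. Let $K\ge3$ and $0<\epsilon\le1/2$. For every censoring-unbiased BS or BLL game, there is a problem such that:*

1. *$X$ takes at most four values, both classes are finite, $R^\star\in\mathcal G$, and $\mathrm{opt}_F>0$;*
2. *the problem is dominance solvable;*
3. *the equilibrium failure model $\hat S$ satisfies*
$$\mathcal E_F(\hat S)\ \ge\ c_0\,\frac{K^2}{\omega(\epsilon)}\;\mathrm{opt}_F.$$

*The factor is $c_0K^2/\epsilon^2$ for BS and at least $c_0K^2/\epsilon$ for BLL.*

The proof is in Appendices A–C. It tracks the largest sensitivity $\alpha$ of the failure player to censoring errors, and the largest sensitivity $\beta$ in the other direction.

- Neither sensitivity can be removed. The correction that would remove it has nonzero curl, so it is not the gradient of any loss.
- Features allow an adversary to combine sensitivities from different parts of $\mathcal S^2$. This produces a ratio of order at least $\alpha\beta$. The ratio is unbounded unless the two sensitivities, suitably rescaled, nearly cancel everywhere.
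- Such cancellation forces $\alpha\beta$ to be of order at least $K^2/\omega(\epsilon)$.

The loss is caused by the coupling and not by missing information. On the same problems, the population censoring likelihood selects $R^\star$, and minimizing the IPCW score with these weights then gives ratio one.

The condition $K\ge3$ is needed. For $K=2$, the only label $\mathbb 1[T>1]=V_1$ is always observed, so the failure player can ignore its opponent.

### 4.3 A zero-sum game attains the bound

Define the pseudo-labels
$$\tilde S_r=\frac{Y_r}{R_r}-\sum_{t\le r}\frac{S_r}{S_t}D_t,\qquad \tilde R_r=\frac{Y_r}{S_r}-\sum_{t\le r}\frac{R_r}{R_{t-1}}D'_t.$$
These are discrete versions of the doubly robust transformation of Rubin and van der Laan (2007), with the players' own predictions as the nuisance estimates. Set
$$J(S,R,O)=L(S,\tilde S)-L(R,\tilde R),\qquad \psi_F=J,\qquad\psi_G=-J.\tag{3}$$
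Each player controls every occurrence of its curve in $J$, including those inside the pseudo-labels.

Let $\mu$ be a distribution over pairs of models. A player's *regret* under $\mu$ is the most it can gain by switching to a fixed model in its class. We call $\mu$ a *$\gamma$-equilibrium* if the two regrets sum to at most $\gamma$. Nash and correlated equilibria have $\gamma=0$.

**Proposition 2.** *The BS game (3) is censoring-unbiased. On every problem, every $\gamma$-equilibrium $\mu$ satisfies*
$$\mathbb E_\mu[\mathcal E_F(S)+\mathcal E_G(R)]\le\Big(2+\frac{16K^2}{\epsilon^2}\Big)(\mathrm{opt}_F+\mathrm{opt}_G)+2\gamma.\tag{4}$$
*If $R^\star\in\mathcal G$, then*
$$\mathbb E_\mu\,\mathcal E_F(S)\le\Big(1+\frac{4K^2}{\epsilon^2}\Big)\mathrm{opt}_F+\gamma.\tag{5}$$
*If also $S^\star\in\mathcal F$, then $(S^\star,R^\star)$ is the unique Nash equilibrium, up to almost-sure equality of models.*

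The proof is in Appendix D. It places no convexity or smoothness requirement on the classes. Propositions 1 and 2 together show that, with a well-specified censoring class, the best possible factor for a censoring-unbiased BS game is $\Theta(K^2/\epsilon^2)$. This holds whether a game is judged by its best equilibrium or its worst.

**Finite samples.** For finite classes, the empirical version of (3) is a matrix game and can be solved by linear programming. With $n$ independent observations, Appendix D shows that its solution is, with probability at least $1-\zeta$, a $\gamma$-equilibrium for
$$\gamma=\frac{16K}{\epsilon}\sqrt{\frac{2\log(2|\mathcal F||\mathcal G|/\zeta)}{n}}.\tag{6}$$

### 4.4 A shared objective cannot replace the game

Han et al. (2021) motivate games with an example in which the sum of the two IPCW losses is improper. For large $K/\epsilon$, no unbiased shared objective repairs this, even without features.

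**Proposition 3.** *There is an absolute constant $c_1$ with the following property. Let $K\ge3$, $0<\epsilon\le1/2$ and $K^2/\omega(\epsilon)>c_1$. If a censoring-unbiased BS or BLL game has $\psi_F=\psi_G=\psi$, then there are $S^\star,R^\star,S,R\in\mathcal S$ with*
$$\mathbb E_\star\psi(S,R,O)<\mathbb E_\star\psi(S^\star,R^\star,O).$$

The proof is in Appendix E.

## 5 Related Work

**Coupled failure and censoring models.** The closest work is Han et al. (2021). Westling et al. (2021) and Alberge et al. (2025) also alternate between weighted losses, and justify each loss when its weights are correct. Munch and Gerds (2024) point out the lack of general guarantees for this kind of iteration. They prove an oracle inequality for a different target, the state probabilities of the observed process. We know of no earlier lower bound that applies to all unbiased choices of the two losses.

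**Proper scores under censoring.** Rindt et al. (2022) show that the censored likelihood is proper and that several common survival scores are not. Jonkers et al. (2026) construct scores that are proper given the correct censoring law. These results ask whether the truth is optimal. Propositions 1 and 2 concern the model selected when the truth is unavailable.

**Doubly robust losses.** The representation in Lemma 1 is a finite version of the description of augmented IPCW estimators by Robins and Rotnitzky (1992). Steingrimsson and Morrison (2020) train deep models with doubly robust losses whose nuisances are fitted beforehand. A link between double robustness and saddle points is known in off-policy evaluation (Tang et al., 2020; Jiang and Huang, 2020). The additional step in (3) is to subtract two doubly robust proper scores, so that the saddle point identifies both distributions.

**Approximation factors and equilibria.** Mou et al. (2020) obtain sharp approximation factors for projected linear fixed-point equations. Their lower bounds are statistical, whereas ours holds with unlimited data. The deviation argument for Proposition 2 is in the style of Roughgarden (2015). The stepwise deletion in Appendix C resembles the traveler's dilemma (Basu, 1994).

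## 6 Discussion

Giving each player an unbiased estimate of its Brier score does not make the equilibrium nearly optimal for that score. In the worst case the gap grows quadratically with the number of bins, even when all survival probabilities exceed one half. To avoid this, a method must leave the class of games in Section 4.1. It could fit the censoring model by likelihood, use a third model or a frozen copy of a player's own prediction, or let the loss depend on more than the two curves and the outcome.

Proposition 1 is a worst-case statement about a ratio. Its models are close to the truth, at a distance that depends on the game, and it does not predict the error on a typical dataset. Proposition 2 concerns equilibria and does not show that gradient descent finds them in neural parameterizations. The optimal factor for BLL remains open.

## A The Local Form of a Game

In Appendices A–C, fix a censoring-unbiased game with $K\ge3$ and $\epsilon\le1/2$. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants only.

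For a vector $\xi$, write $\xi_{\le r}=\xi_1+\dots+\xi_r$. We use coordinates $z=(a,b)$ on $\mathcal S^2$ given by
$$S_r=\exp(-a_{\le r}),\qquad R_r=\exp(-b_{\le r}).$$
Directions in $a$ are denoted by $\xi$ and directions in $b$ by $\eta$. The corresponding directional derivatives are $\partial_\xi$ and $\partial_\eta$. We measure directions by the norms
$$|\xi|_S^2=\sum_r\omega(S_r)\,\xi_{\le r}^2,\qquad|\eta|_R^2=\sum_r\omega(R_r)\,\eta_{\le r}^2.$$
By Taylor's theorem, predicting $a+\delta\xi$ when the truth is $a$ has excess risk $\delta^2|\xi|_S^2+o(\delta^2)$. We write $\mathbb E_z$ for the expectation when the truth is $z$, and omit the argument $O$.

**Lemma 1.** *There are $C^1$ functions $h_1,\dots,h_m,k_1,\dots,k_m$ of $z$ such that the bilinear forms*
$$\begin{aligned}
A_z(\xi,\eta)&=\sum_r\omega(S_r)\,\xi_{\le r}\eta_{\le r}+\sum_t\eta_tS_t\,\partial_\xi h_t,\\
B_z(\xi,\eta)&=\sum_r\omega(R_r)\,\xi_{\le r}\eta_{\le r}+\sum_s\xi_sR_{s-1}\,\partial_\eta k_s
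\end{aligned}\tag{7}$$
*satisfy, for all $z,\xi,\eta$ and as $\delta\to0$,*
$$\begin{aligned}
\mathbb E_z[\psi_F(a+\delta\xi,b+\delta\eta)-\psi_F(a,b+\delta\eta)]&=\delta^2\big(|\xi|_S^2+2A_z(\xi,\eta)\big)+o(\delta^2),\\
\mathbb E_z[\psi_G(a+\delta\xi,b+\delta\eta)-\psi_G(a+\delta\xi,b)]&=\delta^2\big(|\eta|_R^2+2B_z(\xi,\eta)\big)+o(\delta^2).
\end{aligned}\tag{8}$$

*Proof.* We have $1\ge V_1\ge Y_1\ge\dots\ge V_m\ge Y_m$, and the $2m+1$ outcomes correspond to the possible numbers of ones in this chain. These indicators are therefore a basis for functions of $O$. So are the functions $1$, $Y_r/R_r$ and $D_t$. Hence
$$\psi_F(S,R,O)=L\big(S,(Y_r/R_r)_r\big)+2\sum_th_tD_t+g_0+\sum_rg_r\frac{Y_r}{R_r},$$
with coefficients $h_t,g_r$ that are $C^1$ in $(S,R)$.

Take $R^\star=R$. By (1) and (2), $g_0+\sum_rg_rS_r^\star$ does not depend on $S$. This holds for every $S^\star$ in an open set, so none of $g_0,\dots,g_m$ depends on $S$. For an arbitrary truth, (1) now gives
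$$\mathbb E_\star\psi_F=L(S,S^\star)-\sum_r\phi'(S_r)S^\star_r(\rho_r-1)+2\sum_th_t(S,R)S^\star_t(\rho_t-\rho_{t-1})$$
plus terms that do not depend on $S$.

Let the truth be $z$ and the censoring prediction be $b+\delta\eta$. Then $\rho_r=1+\delta\eta_{\le r}+O(\delta^2)$. Moving the failure prediction from $a$ to $a+\delta\xi$ changes $\phi'(S_r)$ by $-\delta\phi''(S_r^\star)S_r^\star\xi_{\le r}+o(\delta)$. It changes $h_t$ by $\delta\,\partial_\xi h_t(z)+o(\delta)$. Substituting proves the first line of (8).

The second line follows in the same way from the basis $1$, $Y_r/S_r$, $D'_s$, with $2k_s$ as the coefficient of $D'_s$. ∎

Let $W\subset\mathbb R^2$ be the convex hull of the points
$$\big(A_z(\xi,\eta),B_z(\xi,\eta)\big),\qquad z\in\mathcal S^2,\quad|\xi|_S=|\eta|_R=1.$$
Replacing $\xi$ by $-\xi$ shows that $W=-W$. The two sensitivities are
$$\alpha=\sup_{(p,q)\in W}p,\qquad\beta=\sup_{(p,q)\in W}q.$$
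They are the suprema over $z$ of the norms of $A_z$ and $B_z$, and may be infinite.

## B Lower Bounds on the Sensitivities

Put $\kappa=\sqrt{\omega(\epsilon)}\le1$. We use two boxes of curves. In both, the second and third coordinates range over $[0.01,0.02]$, with the third omitted when $m=2$. Any later coordinates are fixed positive numbers with sum at most $0.01$.

- A *high* curve has first coordinate in $[0.10,0.11]$. Its survival probabilities lie in $[0.85,0.91]$.
- A *low* curve has first coordinate in $\log(1/\epsilon)+[-0.10,-0.09]$. Its survival probabilities lie in $(\epsilon,1.11\epsilon]$, and so are below $0.56$.

For either score, a value $p$ of a high curve and a value $p'$ of a low curve satisfy
$$1\lesssim\omega(p)\lesssim1,\qquad\omega(p')\le2\kappa^2,\qquad\sqrt{\omega(p)}-\sqrt{\omega(p')}\ge\tfrac14.\tag{9}$$
Let $e_1,e_2,\dots$ be the standard basis vectors.

### B.1 Neither sensitivity can be removed

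**Lemma 2.** $\alpha\gtrsim1/\kappa$ *and* $\beta\gtrsim1/\kappa$.

*Proof.* Take $S$ high and $R$ low, and vary only $(a_1,a_2)$ over its square. Consider the vector field
$$P_s=\frac{A_z(e_s,e_1)}{S_1}=\frac1{S_1}\sum_{r\ge s}\omega(S_r)+\frac{\partial h_1}{\partial a_s},\qquad s=1,2.$$
By (9), $|P_s|\lesssim\alpha m\kappa$.

We compute the circulation of $P$ around the square. The gradient of $h_1$ contributes zero. So does the term $\omega(S_1)/S_1$ in $P_1$, which depends only on $a_1$. What remains is the field $(Q/S_1,Q/S_1)$, where $Q=\sum_{r\ge2}\omega(S_r)$.

The function $Q$ depends only on $a_1+a_2$, and $1/S_1=\exp(a_1)$. The curl of this field is therefore $Q/S_1\gtrsim m$. Green's theorem gives $m\lesssim\alpha m\kappa$.

For $\beta$, take $S$ low and $R$ high, and vary $(b_1,b_2)$. The same calculation applies to the field
$$\frac{B_z(e_2,e_t)}{R_1}=\frac1{R_1}\sum_{r\ge2}\omega(R_r)+\frac{\partial k_2}{\partial b_t},\qquad t=1,2.\qquad∎$$

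### B.2 A constraint on the augmentation terms

Call $e_1,e_2,e_3$ *basic*, and call their pairwise differences *balanced*. A balanced direction changes a curve at no more than two horizons. A basic direction changes it at all but at most two. The next lemma transfers bounds from the first kind of direction to the second, and is the source of the dependence on $K$.

**Lemma 3.** *Let $h_t,k_s$, for $s,t\le3$, be $C^1$ functions of $(a,b)$ on a cube of side $0.01$ in $\mathbb R^3\times\mathbb R^3$. At each point, define bilinear forms on $\mathbb R^3\times\mathbb R^3$ by*
$$M(\xi,e_t)=\exp(-a_{\le t})\,\partial_\xi h_t,\qquad N(e_s,\eta)=\exp(-b_{\le s-1})\,\partial_\eta k_s.$$
*Suppose that:*

1. *throughout the cube, $|(M+N)(\xi,\eta)|\le\theta$ whenever one argument is balanced and the other is basic;*
2. *one of $M,N$ is bounded in absolute value by $\theta$, throughout the cube, on all pairs of balanced arguments.*

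*Then $|(M+N)(e_3,e_3)|\lesssim\theta$ at some point of the cube.*

*Proof.* **Smoothing.** Convolve $M$ and $N$ with a fixed smooth probability density $\chi$ supported in $(-0.002,0.002)^6$. Near the center of the cube, the results have the same form as before with smooth $h_t$ and $k_s$. Indeed, the new $h_t$ is
$$\int\exp(a'_{\le t})\,h_t(z-z')\,\chi(z')\,dz',\qquad z'=(a',b'),$$
and the new $k_s$ is analogous. Until the last step, $M$ and $N$ denote the smoothed forms.

Call a function *$j$-small* if its value and its partial derivatives of order at most $j$ are $O(\theta)$ at the center. Derivatives can be placed on $\chi$, so every entry bounded in the hypotheses becomes 2-small. By linearity, both $M$ and $N$ are 2-small on (balanced, balanced) pairs.

**An identity for $M$.** Let $\nabla^t_\xi=\partial_\xi+\xi_{\le t}$. Equality of the mixed partial derivatives of $h_t$ says that
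$$\nabla^t_\xi M(\xi',e_t)=\nabla^t_{\xi'}M(\xi,e_t).$$
Write $e_t=e_2+(e_t-e_2)$ and subtract the same equation for $t=2$. This gives
$$\begin{aligned}
&(\xi_{\le t}-\xi_{\le2})M(\xi',e_2)-(\xi'_{\le t}-\xi'_{\le2})M(\xi,e_2)\\
&\qquad=\nabla^t_{\xi'}M(\xi,e_t-e_2)-\nabla^t_\xi M(\xi',e_t-e_2).
\end{aligned}\tag{10}$$

**An identity for $N$.** With $\nabla^{s-1}_\eta=\partial_\eta+\eta_{\le s-1}$, the same argument gives
$$\begin{aligned}
&(\eta_{\le s-1}-\eta_1)N(e_2,\eta')-(\eta'_{\le s-1}-\eta'_1)N(e_2,\eta)\\
&\qquad=\nabla^{s-1}_{\eta'}N(e_s-e_2,\eta)-\nabla^{s-1}_\eta N(e_s-e_2,\eta').
\end{aligned}\tag{11}$$

**First application.** In (10), take $\xi=e_2-e_1$ and $\xi'=e_3-e_1$. The left side is $-M(\xi',e_2)$ for $t=1$ and $-M(\xi,e_2)$ for $t=3$. Both right sides are 1-small. By linearity, $M$ is 1-small on (balanced, basic) pairs.

In (11), take $\eta=e_1-e_3$ and $\eta'=e_2-e_3$. The left side is $-N(e_2,\eta')$ for $s=1$ and $-N(e_2,\eta)$ for $s=3$. So $N$ is 1-small on (basic, balanced) pairs.

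Hypothesis 1 now transfers each bound to the other form. Thus $M$ is 1-small on (basic, balanced) pairs, and $N$ is 1-small on (balanced, basic) pairs.

**Second application.** Equation (10) with $t=1$, $\xi=e_2$ and $\xi'=e_3$ shows that $M(e_3,e_2)$ is 0-small. Equation (11) with $s=1$, $\eta=e_1$ and $\eta'=e_3$ shows that $N(e_2,e_3)$ is 0-small. Adding $M(e_3,e_3-e_2)$ and $N(e_3-e_2,e_3)$ shows that $(M+N)(e_3,e_3)$ is 0-small.

Its value at the center is an average of the unsmoothed function over the cube. That function is continuous, so it takes this value somewhere in the cube. ∎

### B.3 Cancellation forces large sensitivities

**Lemma 4.** *Suppose that some $\lambda>0$ satisfies*
$$|\lambda A_z(\xi,\eta)+\lambda^{-1}B_z(\xi,\eta)|\le2|\xi|_S|\eta|_R\quad\text{for all }z,\xi,\eta.\tag{12}$$
*Then $\alpha\beta\gtrsim K^2/\kappa^2$.*

*Proof.* By Lemma 2, we may assume that $\alpha$ and $\beta$ are finite and that $m$ exceeds a sufficiently large absolute constant.

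Suppose first that $\lambda\ge1$. Take $S$ high and $R$ low, and vary the first three coordinates of each. Let $A^0$ and $B^0$ be the first sums in (7), and put
$$M=\lambda(A-A^0),\qquad N=\lambda^{-1}(B-B^0).$$
These have the form required in Lemma 3.

The partial sums of a balanced vector vanish for $r\ge3$. By (9), we therefore have:

- $|\xi|_S\lesssim1$ and $|\eta|_R\lesssim\kappa$ for balanced vectors;
- $|\xi|_S\lesssim\sqrt m$ and $|\eta|_R\lesssim\kappa\sqrt m$ for basic vectors;
- $|A^0|,|B^0|\lesssim1$ when one argument is balanced and the other is basic or balanced.

On pairs with one balanced and one basic argument, (12) gives $|M+N|\lesssim\kappa\sqrt m+\lambda$. On pairs of balanced arguments, the definition of $\alpha$ gives $|M|\lesssim\lambda(\alpha\kappa+1)$. Lemma 3 yields a point at which
$$|(M+N)(e_3,e_3)|\lesssim\lambda(\alpha\kappa+\sqrt m).\tag{13}$$

On the other hand, $A^0(e_3,e_3)=|e_3|_S^2$ and $B^0(e_3,e_3)=|e_3|_R^2$. At every point of the cube, (12) and (9) give
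$$\begin{aligned}
-(M+N)(e_3,e_3)&\ge\lambda|e_3|_S^2+\lambda^{-1}|e_3|_R^2-2|e_3|_S|e_3|_R\\
&=\lambda\big(|e_3|_S-\lambda^{-1}|e_3|_R\big)^2\ \ge\ \frac{\lambda(m-2)}{16}.
\end{aligned}$$
Comparing with (13) gives $m-2\lesssim\alpha\kappa+\sqrt m$. Since $m$ is large, $\alpha\gtrsim m/\kappa$, and in particular $\alpha\ge4$.

Inequality (12) also implies $\beta/\lambda\ge\lambda\alpha-2\ge\lambda\alpha/2$. Hence
$$\alpha\beta=(\lambda\alpha)(\beta/\lambda)\ge\alpha^2/2\gtrsim m^2/\kappa^2.$$

If $\lambda<1$, take $S$ low and $R$ high. Repeat the argument with $\beta$ and $1/\lambda$ in place of $\alpha$ and $\lambda$, verifying hypothesis 2 of Lemma 3 for $N$. ∎

## C Proof of Proposition 1

Let $\Gamma$ be the supremum of $\mathcal E_F(\hat S)/\mathrm{opt}_F$ over problems satisfying items 1 and 2 of the proposition. Singleton classes show that $\Gamma\ge1$. It suffices to prove $\Gamma\gtrsim K^2/\kappa^2$, so assume $\Gamma<\infty$. Recall from Lemma 2 that $\alpha,\beta>0$.

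### C.1 Constructing the problem

**Lemma 5.** *For every $(p,q)\in W$ with $p>0$ and every $w>0$,*
$$p\beta w\le\sqrt\Gamma\,(1+w^2-pq).\tag{14}$$

*Proof.* Suppose not, and put $\bar u=\sqrt\Gamma$. There are a point $z^0$ and unit directions $\xi^0,\eta^0$ such that $q_0=B_{z^0}(\xi^0,\eta^0)$ is positive and
$$pq_0w>\bar u\,(1+w^2-pq).\tag{15}$$
By Carathéodory's theorem, there are points $z^i$, unit directions $\xi^i,\eta^i$ and probability weights $\pi_i$ such that
$$(p,q)=\sum_{i=1}^3\pi_i\big(A_{z^i}(\xi^i,\eta^i),B_{z^i}(\xi^i,\eta^i)\big).$$

Let $P(X=0)=1/2$ and $P(X=i)=\pi_i/2$ for $i=1,2,3$. The truth at $X=i$ is $z^i=(a^i,b^i)$. For $u,v\in[0,\bar u]$, define models by the following coordinates.

| | at $X=0$ | at $X=i\ge1$ |
|---|---|---|
| failure model $S^u$ | $a^0-\delta\xi^0$ | $a^i-\delta u\,\xi^i$ |
| censoring model $R^v$ | $b^0+\delta(wv/p)\,\eta^0$ | $b^i+\delta(v/p)\,\eta^i$ |

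For small $\delta>0$, all these curves lie in $\mathcal S$. The model $R^0$ is the truth. All failure models make the same error at $X=0$, and $S^0$ makes no other error.

By (8), up to terms that the player does not control,
$$\ell_F=\frac{\delta^2}{2}(u-v)^2+o(\delta^2),\qquad \ell_G=\frac{\delta^2(1+w^2)}{2p^2}\big(v-v^+(u)\big)^2+o(\delta^2),$$
where
$$v^+(u)=\frac{pq\,u+pq_0w}{1+w^2}.$$
The affine function $v^+(u)-u$ is positive at $0$. By (15), it is also positive at $\bar u$. Choose a step $\nu>0$ such that $\bar u/\nu$ is an integer and $v^+(u)\ge u+\nu$ on $[0,\bar u]$. Let $\mathcal F$ and $\mathcal G$ consist of the models with indices in $\{0,\nu,\dots,\bar u\}$.

Consider the leading terms of the losses. Suppose both players' remaining indices are $j\nu,\dots,\bar u$, with $j\nu<\bar u$. Every remaining $u$ has $v^+(u)\ge(j+1)\nu$, so $v=j\nu$ is strictly dominated by $v=(j+1)\nu$. After that deletion, $u=j\nu$ is strictly dominated by $u=(j+1)\nu$. By induction, only $(\bar u,\bar u)$ survives.

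This argument uses finitely many strict inequalities. It therefore holds for the exact losses once $\delta$ is small enough.

Finally, $\mathcal E_F(S^u)=\tfrac12\delta^2(1+u^2)+o(\delta^2)$ and $\mathrm{opt}_F=\mathcal E_F(S^0)>0$. As $\delta\to0$, the equilibrium ratio tends to $1+\bar u^2=1+\Gamma$. This contradicts the definition of $\Gamma$. ∎

### C.2 Completing the proof

Since $W$ contains a point with $p>0$, inequality (14) shows that $\beta$ is finite. Take $w^2=1+p\beta$ in (14) and use $|q|\le\beta$. This gives $(p\beta)^2\le4\Gamma(1+p\beta)$, and so $p\beta\le4\Gamma+1$. Taking the supremum over $p$,
$$\alpha\beta\le5\Gamma.\tag{16}$$

Next, let $w\to0$ in (14). It follows that $W$ is disjoint from the open convex set
$$H=\{(p,q):p>0,\ pq>1\}.$$
By the separating hyperplane theorem, there is $(\lambda_1,\lambda_2)\ne0$ with
$$\sup_W(\lambda_1p+\lambda_2q)\le\inf_H(\lambda_1p+\lambda_2q).$$
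The infimum must be finite. This forces $\lambda_1,\lambda_2\ge0$, and the infimum then equals $2\sqrt{\lambda_1\lambda_2}$. Neither coefficient can vanish, because $\alpha,\beta>0$.

With $\lambda=\sqrt{\lambda_1/\lambda_2}$, we obtain $\lambda p+q/\lambda\le2$ on $W$. Since $W=-W$, condition (12) holds. Lemma 4 and (16) now give $\Gamma\gtrsim K^2/\kappa^2$. ∎

## D Proof of Proposition 2

**The bias.** Fix a feature value, and put $f=S^\star-S$ and $g=R^\star-R$, with $f_0=g_0=0$. By (1),
$$\begin{aligned}
\mathbb E_\star\tilde S_r-S^\star_r&=f_r(\rho_r-1)-\sum_{t\le r}\frac{S_r}{S_t}f_t(\rho_t-\rho_{t-1}),\\
\mathbb E_\star\tilde R_r-R^\star_r&=g_r(\sigma_r-1)-\sum_{t\le r}\frac{R_r}{R_{t-1}}g_{t-1}(\sigma_t-\sigma_{t-1}).
\end{aligned}$$
The vector with entries $\rho_t-1=g_t/R_t$ has Euclidean norm at most $\|g\|/\epsilon$. Its vector of increments has norm at most $2\|g\|/\epsilon$. Since $S_r/S_t\le1$, Cauchy–Schwarz gives
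$$\sum_r|\mathbb E_\star\tilde S_r-S^\star_r|\le\frac{2m+1}{\epsilon}\|f\|\|g\|.$$
The same bound holds for $\tilde R$.

For BS, $L$ is affine in its label, with coefficients $1-2S_r\in[-1,1]$. Let $\mathcal J(S,R)$ be the population mean of $J$ minus its population mean at $(S^\star,R^\star)$. Averaging over $X$ and applying Cauchy–Schwarz again,
$$\big|\mathcal J(S,R)-\mathcal E_F(S)+\mathcal E_G(R)\big|\le\Lambda\sqrt{\mathcal E_F(S)\,\mathcal E_G(R)},\qquad\Lambda=\frac{4K}{\epsilon}.\tag{17}$$
In particular,
$$\mathcal J(S,R^\star)=\mathcal E_F(S),\qquad\mathcal J(S^\star,R)=-\mathcal E_G(R).\tag{18}$$
The loss $J$ is smooth, and (18) without features is condition (2). So the game is censoring-unbiased.

**Equilibria.** Because the game is zero-sum, adding the two regrets gives
$$\mathbb E_\mu\mathcal J(S,R')\le\mathbb E_\mu\mathcal J(S',R)+\gamma\qquad\text{for all }S'\in\mathcal F,\ R'\in\mathcal G.\tag{19}$$
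From (17) and the inequality $\Lambda\sqrt{xy}\le x/2+\Lambda^2y/2$,
$$\begin{aligned}
\mathcal J(S,R')&\ge\tfrac12\mathcal E_F(S)-(1+\Lambda^2/2)\,\mathcal E_G(R'),\\
\mathcal J(S',R)&\le(1+\Lambda^2/2)\,\mathcal E_F(S')-\tfrac12\mathcal E_G(R).
\end{aligned}$$
Substituting into (19) and taking infima over $S'$ and $R'$ proves (4).

If $R^\star\in\mathcal G$, take $R'=R^\star$. By (18), the left side of (19) is $\mathbb E_\mu\mathcal E_F(S)$. By (17) and $\Lambda\sqrt{xy}\le x+\Lambda^2y/4$, we have $\mathcal J(S',R)\le(1+\Lambda^2/4)\mathcal E_F(S')$ for every $R$. This proves (5).

If both classes contain the truth, (18) shows that the truth is a Nash equilibrium. Uniqueness follows from (4) with $\gamma=0$. ∎

**Derivation of (6).** Write
$$D_t=Y_t\Big(\frac1{R_t}-\frac1{R_{t-1}}\Big)-\frac{V_t-Y_t}{R_{t-1}}.$$
The first terms are nonnegative and sum to at most $1/\epsilon$. At most one of the differences $V_t-Y_t$ is nonzero. So $\sum_t|D_t|\le2/\epsilon$, and likewise $\sum_t|D'_t|\le2/\epsilon$.

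Every pseudo-label is therefore bounded by $3/\epsilon$, and $|J|\le8K/\epsilon$. By Hoeffding's inequality and a union bound, with probability at least $1-\zeta$ every empirical payoff is within $\gamma/2$ of its mean, for the $\gamma$ in (6). On that event, an equilibrium of the empirical game satisfies (19).

## E Proof of Proposition 3

Suppose that every truth $z$ minimizes $\mathbb E_z\psi$. Expand $\mathbb E_z[\psi(a+\delta\xi,b+\delta\eta)-\psi(a,b)]$ using (8), changing one curve at a time. The two possible orders give two expressions for the coefficient of $\delta^2$:
$$|\xi|_S^2+|\eta|_R^2+2A_z(\xi,\eta)=|\xi|_S^2+|\eta|_R^2+2B_z(\xi,\eta)\ \ge\ 0.$$
Thus $A_z=B_z$, and $\alpha=\beta\le1$. Condition (12) then holds with $\lambda=1$. Lemma 4 gives $1\ge\alpha\beta\gtrsim K^2/\omega(\epsilon)$, which is false when $c_1$ is large enough. ∎
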